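# Interference Relay Channels: The Critical Relaying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

In discrete time, a relay without delay can increase the degrees of freedom of an interference channel, whereas a relay with a delay of one symbol cannot. We determine how much delay can be tolerated in continuous time. The channel has $K$ band-limited single-antenna source-destination pairs with fixed nonzero gains, and a wideband full-duplex relay in white noise. The relay has delay $\tau$ (in symbol durations), total power $P$ and out-of-band power $L$. We let $P\to\infty$, with $L\le P$ and $\ln L/\ln\ln P\to\infty$, and define $\tau^*$ by
$$2\int_0^{\tau^*}\sqrt{\frac{\ln (PL)}{t}-\pi^2}\;dt=\ln L .$$
If a zero-delay amplifier can remove all the interference, as it can for almost all gains when the relay has $K$ antennas, then $\tau^*$ is a sharp threshold. For $\tau\le(1-\epsilon)\tau^*$ the sum capacity is $K\ln P+O(1)$. For $\tau\ge(1+\epsilon)\tau^*$, every code and every relaying protocol loses a fixed fraction of this value. With only a total power constraint, $\tau^*\approx0.0331\ln P$. For a fixed delay, the threshold is $\ln L\sim4\sqrt{\tau\ln P}$. For almost every two-user channel with a single-antenna relay, the sum capacity is $\frac32\ln P+O(1)$ when $\tau\le(1-\epsilon)\tau^*$, and $(1+o(1))\ln P$ when $\tau/\tau^*\to\infty$.

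## I. INTRODUCTION

When several links share a frequency band, a common relay can help them by sending a signal which cancels the interference at the destinations. This signal has to arrive on time. However, the path through the relay is longer than the direct path, and the relay needs time to react. It is therefore important to know when this delay can be neglected and what has to be spent to compensate for it.

The question is already implicit in the study by Djeumou, Belmega and Lasaulce [1] of the interference relay channel (IRC) of [2]. They neglect propagation delays and compare an amplify-and-forward (AF) relay having no delay with decode-and-forward and estimate-and-forward relays, which are strictly causal. They also show that the best amplifier may leave part of its power unused.

The two causality assumptions lead to very different capacities. Cadambe and Jafar [3] proved that strictly causal relays cannot give a fully connected network of $K$ single-antenna pairs more than $K/2$ degrees of freedom (DoF). For a relay without delay in the sense of [4], Lee and Jafar [5] achieved $3/2$ DoF with two users and one relay antenna. Interference neutralization by such relays was studied further in [6] and [7]. The zero-delay model is commonly justified by requiring the delay spread to be much smaller than the inverse of the bandwidth [8][9]. To our knowledge, no capacity theorem says which delays actually preserve its gains.

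We address this problem by keeping the sources and destinations of [1] and letting the relay operate in continuous time. The answer depends on a resource which the sampled model does not show, namely the power that the relay radiates outside the band. No destination hears this power, but it determines how far ahead the relay can predict. We obtain four results:

1. Below an explicit delay $\tau^*$, a predict-and-forward (PF) protocol achieves the rates of any memoryless linear zero-forcing scheme with zero delay, up to a bounded loss (Sec. III).
2. Above $\tau^*$, no protocol achieves $K$ DoF. The bound covers nonlinear relays with unlimited memory and arbitrary codebooks (Sec. IV).
3. Far above $\tau^*$, the bound $K/2$ of [3] holds again (Sec. IV).
4. The threshold is thus exact whenever a zero-delay amplifier can remove all the interference. For the generic single-antenna IRC, we obtain the sum capacity within a bounded gap below $\tau^*$, and the critical delay within a constant factor (Sec. V).

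Several of our tools are classical. Our predictor is of Wiener-Kolmogorov type (see e.g., [10]), and the predictability of band-limited signals is well known (see e.g., [11]). The exchange of in-band attenuation for out-of-band gain goes back to Bode [12]. For linear media with negative group delay, a square-root relation between the time advance and the out-of-band gain in decibels appears in [13]. Our converse starts from the genie argument of [3] and from the link between information and causal estimation due to Duncan [14]. The main contribution is the exact threshold and the proof that no coding scheme can exceed it.

## II. SYSTEM MODEL AND MAIN NOTATIONS

There are $K\ge2$ sources $\mathcal S_j$, $K$ destinations $\mathcal D_i$, and a full-duplex relay with $N$ antennas and no self-interference. Time is measured in symbol durations, so the band is $B=[-\pi,\pi]$. We denote by $Q$ the ideal filter of this band. Its impulse response is $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$.

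The messages $W_j$ are independent and uniform. Source $\mathcal S_j$ encodes $W_j$ into $n$ complex symbols and sends $X_j(t)=\sum_{k=1}^n x_j[k]\operatorname{sinc}(t-k)$. The received signals are
$$\begin{cases}Y_r(t)=\sum_j h_{jr}X_j(t)+Z_r(t), & 0\le t\le n,\\[2pt] y_i[k]=\sum_j h_{ji}x_j[k]+h_{ri}x_r[k]+z_i[k], & 1\le k\le n,\end{cases}\tag{1}$$
where $x_r[k]=(QX_r)(k)$. The $h_{ji}$ are nonzero complex numbers. The $h_{jr}$ are column vectors and the $h_{ri}$ are row vectors, of length $N$. All gains are fixed and known. The noises are independent, white, circularly symmetric and Gaussian, with unit spectral density.

The relay signal $X_r$ vanishes outside $[0,n]$. Its value $X_r(t)$ is an arbitrary measurable function of $t$, of private randomness, and of the observation $Y_r$ on $[0,t-\tau]$. The constraints are
$$\mathbb E\|X_j\|^2\le nP,\qquad \mathbb E\|X_r\|^2\le nP,\qquad \mathbb E\|(1-Q)X_r\|^2\le nL. \tag{2}$$
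The choice $L=P$ leaves only the usual power constraints. Rates are in nats per symbol and are achievable if the average error probability can be made to vanish. The sum capacity is denoted by $C_\Sigma$.

We let $P\to\infty$. Both $\tau$ and $L$ may depend on $P$, and we assume throughout that
$$L\le P,\qquad \ln L/\ln\ln P\to\infty. \tag{3}$$
Put $\Lambda=\ln(PL)$. By (3), every fixed power of $\Lambda$ is $L^{o(1)}$. For $0<t<\Lambda/\pi^2$, let
$$\kappa(t)=\sqrt{\Lambda/t-\pi^2},\qquad \Phi(t)=\int_0^t\kappa(u)\,du .$$

*Definition 2.1:* The *critical delay* $\tau^*$ is the solution of $2\Phi(\tau^*)=\ln L$. Equivalently,
$$\tau^*=\frac{\Lambda}{\pi^2}\sin^2\theta,\qquad\text{where}\quad 2\theta+\sin2\theta=\frac{\pi\ln L}{\Lambda}. \tag{4}$$

Since $L\le P$, we have $\sin^2\theta<0.164$. Hence $0.8\sqrt{\Lambda/t}\le\kappa(t)\le\sqrt{\Lambda/t}$ on $(0,2\tau^*]$. By integration, for $0<\epsilon<1$,
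$$3.2\sqrt{\Lambda\tau^*}\le\ln L\le4\sqrt{\Lambda\tau^*},\qquad \Big|\Phi\big((1\pm\epsilon)\tau^*\big)-\tfrac12\ln L\Big|\ge\frac\epsilon8\ln L. \tag{5}$$

*Specific notations.* For a filter $f$, we write $f(t)$ for its impulse response and $\hat f(\omega)$ for its frequency response, and $\|f\|^2=\int|\hat f|^2d\omega/2\pi$. Juxtaposition of filters and signals means convolution, and $1$ is the identity filter. Differential entropy is denoted by $\mathsf H$. The letter $c$ denotes constants which do not depend on $n,P,L,\tau$. Asymptotic terms in $n$ refer to $n\to\infty$ with $P$ fixed, and all others refer to $P\to\infty$. The number $\epsilon\in(0,1)$ is fixed.

## III. TRANSMISSION RATES FOR THE PF PROTOCOL

We first introduce the filters used in both the achievability and the converse. For a bounded real function $w$ with compact support, let $O_w$ be the causal filter with Laplace transform
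$$O_w(s)=\exp\Big(-\int\frac{w(\omega)}{s-\mathrm i\omega}\,\frac{d\omega}{2\pi}\Big),\qquad \operatorname{Re}s>0 .$$
Then $|\hat O_w|^2=e^{-w}$ almost everywhere. The function $1-O_w(s)$ is bounded and is $O(1/|s|)$, so its impulse response is causal and square integrable. If $w\ge0$, then $|\hat O_w|\le1$, and the Poisson formula gives
$$\|1-O_w\|^2\le2\int\operatorname{Re}(1-\hat O_w)\frac{d\omega}{2\pi}=\lim_{s\to+\infty}s\,(1-O_w(s))=\int w\,\frac{d\omega}{2\pi}. \tag{6}$$

For real $A$, let $\Theta_A=O_{A\mathbf 1_B}$. This filter has gain $e^{-A/2}$ in the band and unit gain outside, and $\Theta_A\Theta_{A'}=\Theta_{A+A'}$. Its Laplace transform is $e^{-A\chi(s)}$, where
$$\chi(s)=\int_B\frac{1}{s-\mathrm i\omega}\,\frac{d\omega}{2\pi}$$
is the transform of $\sigma(t)=\mathbf 1_{t\ge0}\operatorname{sinc}t$. Thus
$$\Theta_{-A}=1+\varphi_A,\qquad \varphi_A=\sum_{j\ge1}\frac{A^j}{j!}\,\sigma^{*j}.$$
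The function $\varphi_A$ is real and continuous on $[0,\infty)$. Its growth explains Definition 2.1.

*Lemma 3.1:* We have $|\varphi_{-\Lambda}(t)|\le\Lambda$ for $t\ge0$. On $(0,\Lambda/\pi^2)$, the function $\varphi_\Lambda$ is positive and increasing, and
$$\varphi_\Lambda(t)\le\Lambda e^{\Phi(t)},\qquad t\,\varphi_\Lambda(t)\ge e^{\Phi(t)-2}\quad\text{if } t\ge1/\Lambda .$$

In the PF protocol, the relay passes the signal of each antenna through the filter
$$g=1-\Theta_\Lambda(1+\varphi^{\tau}), \tag{7}$$
where $\varphi^\tau$ is the restriction of $\varphi_\Lambda$ to $[0,\tau]$. It then applies the map that a zero-delay relay would apply. Since $\Theta_\Lambda(1+\varphi_\Lambda)=1$, the impulse response $g(t)$ vanishes for $t<\tau$. The protocol therefore respects the delay.

*Theorem 3.2 (Transmission rates with PF):* Fix a real-linear map $\mathcal A$ on $\mathbb C^N$ and real subspaces $V_i\subseteq\mathbb C$ of dimensions $d_i$. Consider the noiseless channel with inputs $x_j\in V_j$ and relay signal $x_r=\mathcal A(\sum_jh_{jr}x_j)$. Suppose that in this channel each $x_i$ is a real-linear function of $y_i$. If $\tau\le(1-\epsilon)\tau^*$, then the rates
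$$R_i=\frac{d_i}{2}\ln P-O(1),\qquad 1\le i\le K,$$
are simultaneously achievable under (1)–(3).

Both results are proved in Appendix A. The filter $g$ is almost transparent in the band and strongly amplifies the noise outside it. Power that an AF relay would leave unused is thus spent on compensating for the delay.

## IV. UPPER BOUNDS FOR ARBITRARY PROTOCOLS

The idea of the converse is that a delayed relay is itself predictable. Whoever knows its observation up to time $t$ knows its output up to time $t+\tau$. A genie-aided destination can subtract this output from its own signal and obtain an early view of the interference. This view is corrupted by the out-of-band part of $X_r$, which is subtracted although it was never received. The next lemma turns any linear use of this view into a bound on all codes.

*Lemma 4.1:* Let $f$ and $q$ be square integrable impulse responses, supported in $[0,\infty)$ and $[-\tau,\infty)$ respectively. Put
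$$D=\sqrt P\,\sup_B|1-\hat f-\hat q|+\sup_B|\hat q|+\sqrt L\,\Big(\sup_{\mathbb R\setminus B}|\hat q|+\|(1-Q)q\|\Big).$$
Then all achievable rates satisfy, for $i\ne j$,
$$R_i+R_j\le\ln P+(\|f\|+cD)^2+c(1+D). \tag{8}$$

The proof is given in Appendix B. By (6), the choice $f=1-\Theta_{\ln P}$, $q=0$ gives the interference-free bound $2\ln P+c$. Our main converse shows that this choice can be improved by a constant factor as soon as the delay exceeds $\tau^*$.

*Theorem 4.2 (Loss above the critical delay):* There is $\delta>0$, depending only on $\epsilon$, such that under (1)–(3), if $\tau\ge(1+\epsilon)\tau^*$, then for all large $P$,
$$C_\Sigma\le(1-\delta)K\ln P .$$

*Theorem 4.3 (Long delays):* Under (1)–(3), for every $\tau>0$,
$$C_\Sigma\le\frac K2\Big(\ln P+6\ln L\sqrt{\frac{\ln P}{\tau}}\Big)+o(\ln P)\le\frac K2\Big(1+34\sqrt{\frac{\tau^*}{\tau}}+o(1)\Big)\ln P .$$

These theorems are proved in Appendices C and D. They hold for any fixed number of relay antennas.

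## V. SUM CAPACITY AND CRITICAL DELAY

### A. The case of neutralizable IRCs

We call the channel *neutralizable* if there is a complex $N\times N$ matrix $\mathbf A$ such that $h_{ji}+h_{ri}\mathbf Ah_{jr}$ is zero for $j\ne i$ and nonzero for $j=i$. This holds when the $h_{jr}$ are linearly independent and the $h_{ri}$ are linearly independent, hence for almost all gains if $N\ge K$. It also holds for $K=2$, $N=1$ when $h_{1r}=h_{2r}\neq0$, $h_{r1}=h_{r2}\ne0$ and $h_{12}=h_{21}\notin\{h_{11},h_{22}\}$.

*Theorem 5.1 (Sharp threshold):* For a neutralizable channel, under (1)–(3),
$$\begin{cases}C_\Sigma=K\ln P+O(1) & \text{if }\tau\le(1-\epsilon)\tau^*,\\ C_\Sigma\le(1-\delta(\epsilon))K\ln P\ \text{ for large }P & \text{if }\tau\ge(1+\epsilon)\tau^*.\end{cases}$$

*Proof:* Each destination receives power $O(P)$, so $C_\Sigma\le K\ln P+O(1)$. Apply Theorem 3.2 with $\mathcal A=\mathbf A$ and $V_i=\mathbb C$, and then Theorem 4.2. ∎

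Two special cases follow from (4).

*Total power constraint only.* If $L=P$, then $2\theta=0.8317\ldots$ and
$$\tau^*=(0.03307\ldots)\ln P.$$
Every fixed delay is therefore harmless at sufficiently high power, even a delay of many symbols. This is consistent with [3], where the relay only has access to the Nyquist samples of the band.

*Fixed delay.* If $\ln L=o(\ln P)$, then $\tau^*\sim(\ln L)^2/(16\ln P)$. Fix $\tau>0$ and let
$$L=\exp\big(\lambda\sqrt{\tau\ln P}\big),\qquad\lambda>0.$$
A neutralizable channel then has $K$ DoF if $\lambda>4$, and strictly fewer if $\lambda<4$.

Moreover, $C_\Sigma$ is nondecreasing in $L$, so Theorem 4.3 leaves at most $K/2$ DoF when $\tau>0$ is fixed and $\ln L=o(\sqrt{\ln P})$. A delay much shorter than a symbol thus does not by itself justify the zero-delay model at high power.

### B. The case of generic single-antenna IRCs

Let $K=2$ and $N=1$, as in [1], with all gains nonzero. For $\{i,j\}=\{1,2\}$, put
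$$a_i=-\frac{h_{ji}}{h_{jr}h_{ri}},\qquad b_i=a_i+\frac{h_{ii}}{h_{ir}h_{ri}},\qquad d=a_2-a_1 .$$
The amplification gain $a_i$ cancels the interference at $\mathcal D_i$. Almost all complex gains satisfy
$$\operatorname{Re}\big((b_1+d)b_1^*\big)\ne0,\qquad \operatorname{Im}(b_2d^*)\ne0. \tag{9}$$

*Theorem 5.2:* Assume (1)–(3) and (9).

1. If $\tau\le(1-\epsilon)\tau^*$, then $C_\Sigma=\frac32\ln P+O(1)$. The upper bound holds even for a relay which knows its entire observation in advance.
2. If $\tau/\tau^*\to\infty$, then $C_\Sigma=(1+o(1))\ln P$.

The proof is given in Appendix E. For zero delay, the achievability of $3/2$ DoF is due to [5] and its optimality among memoryless linear relays to [7]. Our upper bound in part 1 is an entropy version of the rank argument of [7].

By Theorem 4.3, the DoF fall below $3/2$ once $\tau/\tau^*$ exceeds an absolute constant. For these channels we thus locate the transition within a constant factor. We do not determine that factor.

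## VI. CONCLUSION

For band-limited links assisted by a wideband relay, the validity of the zero-delay model depends jointly on the delay and on the out-of-band power. When a zero-delay amplifier can remove all the interference, a linear predictor preserves the interference-free DoF below the delay (4), and no protocol preserves them above it. Far above that delay, the bound for strictly causal relays applies again.

These results are asymptotic in the power, and they assume that the relay hears only white noise outside the band. The exact DoF for delays of order $\tau^*$ above the threshold remain open, as does the exact threshold for generic single-antenna IRCs.

## APPENDIX A
### PROOFS OF LEMMA 3.1 AND THEOREM 3.2

**Proof of Lemma 3.1.** Let $y(t)=t\varphi_A(t)$ and $\varsigma(t)=t\sigma(t)=\mathbf 1_{t\ge0}\sin(\pi t)/\pi$. Multiplication by $t$ is a derivation for convolution, so the series defining $\varphi_A$ gives
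$$y=A\,\varsigma\,(1+\varphi_A). \tag{10}$$
Consequently
$$y''=(A/t-\pi^2)\,y,\qquad y(0)=0,\quad y'(0)=A .$$

For $A=-\Lambda$, the quantity $y'^2+(\Lambda/t+\pi^2)y^2$ starts from $\Lambda^2$ and has derivative $-\Lambda y^2/t^2\le0$. Hence $|y'|\le\Lambda$ and $|y/t|\le\Lambda$.

For $A=\Lambda$, we have $y''=\kappa^2y$. Thus $y$ is positive and convex, $y/t$ is increasing, and $\Lambda\le y/t\le y'$. The functions $w_\pm=y'\pm\kappa y$ tend to $\Lambda$ as $t\to0$. Since $\kappa'<0$, they satisfy $w_+'\le\kappa w_+$ and $w_-'\ge-\kappa w_-$.

The first inequality gives $y/t\le w_+\le\Lambda e^{\Phi}$. The second gives $w_->0$, that is, $y'/y>\kappa$. Integrating from $1/\Lambda$, where $y\ge1$ and $\Phi\le2$, gives the lower bound. ∎

**Proof of Theorem 3.2.** We may take $\tau=(1-\epsilon)\tau^*$. By Lemma 3.1 and (5), $\sup|\varphi^\tau|\le\Lambda L^{1/2-\epsilon/8}$. Since $\tau\le\Lambda$, (6) and (7) give
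$$\sup_B|1-\hat g|\le\frac{1+\tau\sup|\varphi^\tau|}{\sqrt{PL}}=o(P^{-1/2}),\qquad \|g\|\le\sqrt\Lambda+\|\varphi^\tau\|=o(\sqrt L). \tag{11}$$

*Codebook generation.* Draw the codewords of $\mathcal S_i$ independently, with i.i.d. Gaussian symbols in $V_i$ of variance $c_0P$ per real dimension. Here $c_0>0$ is a small constant. On $[0,n]$ the relay sends $\mathcal A(gY_r)$, where $Y_r$ is set to zero for $t<0$.

*The stationary system.* First let the symbols and the relay run for all times. By (11), the relay has total power at most $c\,c_0P+o(L)$. Its out-of-band signal consists of filtered noise and has power $o(L)$.

The filter $Q$ is real and so commutes with $\mathcal A$. By (11), $x_r[k]$ equals $\mathcal A(\sum_jh_{jr}x_j[k])$ plus a term of variance $O(1)$. Applying its real-linear map, $\mathcal D_i$ obtains $x_i[k]$ with an error of variance $O(1)$. This error is a stationary Gaussian sequence with bounded spectral density. Its energy over $n$ symbols is therefore at most $cn$ with probability tending to one.

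*Truncation.* Since $\operatorname{sinc}^2t\le\min(1,t^{-2})$,
$$\sum_{k=1}^n\int_{\mathbb R\setminus[0,n]}\operatorname{sinc}^2(t-k)\,dt+\sum_{k\notin[1,n]}\int_0^n\operatorname{sinc}^2(t-k)\,dt=O(\ln n). \tag{12}$$
For a square integrable filter $f$, the commutator of $f$ with multiplication by $\mathbf 1_{[0,n]}$ has squared Hilbert-Schmidt norm $2\int\min(|t|,n)|f(t)|^2dt=o(n)$.

Apply (12) to the interpolation and sampling operations, and the commutator estimate to $g$ and $Q$. All the stationary signals involved have bounded spectral densities. Truncation therefore adds $o(n)$ to the mean relay energies and perturbs the destination samples by a vector of mean energy $o(n)$.

*Decoding procedure.* Each destination looks for the unique codeword within distance $\sqrt{cn}$ of its estimate. For a suitable $c$, the transmitted codeword qualifies with probability tending to one. Any other codeword is independent of the estimate. Multiplying its maximal density by the volume of the ball shows that it qualifies with probability at most $(c/P)^{nd_i/2}$. The mean error probability thus vanishes at the stated rates.

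Finally, choose $c_0$ so that each of the $K+2$ mean energies in (2) is at most $1/(K+3)$ of its budget. Markov's inequality gives deterministic codebooks which satisfy (2) and have vanishing error probability. ∎

## APPENDIX B
### PROOF OF LEMMA 4.1

Take $(i,j)=(1,2)$. Let $U$ consist of all messages except $W_2$, the private randomness of the relay, and the components of $Z_r$ orthogonal to $h_{2r}$. Given $U$, the relay observation is equivalent to the scalar signal
$$Y=\alpha X_2+Z,\qquad\alpha=|h_{2r}|.$$
(If $h_{2r}=0$, use any fixed direction.) Extend $Y$ to $t<0$ by the same formula, with independent noise. Let $y^e$ be the sequence $h_{r1}x_r[k]+z_1[k]$, $k\notin[1,n]$, again with independent noise. It extends the vector $y_1$ to all integers.

**Step 1: Negligible side information.** Put $\Delta=1/n$ and $\psi_l=\Delta^{-1/2}\mathbf 1_{[(l-1)\Delta,\,l\Delta]}$ for $1\le l\le n^2$. Let $\eta_l=\langle Y,\psi_l\rangle$ and $\zeta_l=\langle Z,\psi_l\rangle$. Let $Y'$ be the part of $Y$ on $(-\infty,n]$ orthogonal to all the $\psi_l$. Its noise is independent of $\zeta$.

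Let $\mathsf T$ be a Hilbert-Schmidt operator with singular values $s_k$, and let $\mathbb E\|\xi\|^2\le nP$. In singular coordinates, the Gaussian channel bound and $\ln(1+x^2)\le x$ give
$$I(\xi;\mathsf T\xi+\text{white noise})\le\sum_k\ln\big(1+s_k^2\,\mathbb E|\xi_k|^2\big)\le\|\mathsf T\|_{\rm HS}\sqrt{nP}.$$
By (12), the maps from $x_2$ to the signal in $Y'$ and from $X_r$ to the signal in $y^e$ have squared Hilbert-Schmidt norms $O(\ln n)$. For the first map, the interval $[0,n]$ contributes only $O(n\Delta^2)$, by Poincaré's inequality. Therefore
$$I(W_2;Y'|U)=o(n),\qquad I(X_r;y^e)=o(n). \tag{13}$$

**Step 2: Reduction to an entropy of the relay observation.** Given $(U,Y)$, the signal $X_r$ is known. Given also $y_1$, the vector $y_2$ is known up to $z_2-(h_{22}/h_{21})z_1$. Hence $I(W_2;y_2|y_1,Y,U)\le cn$, and Fano's inequality gives
$$nR_1\le\mathsf H(y_1)-\mathsf H(y_1|U)+o(n),\qquad nR_2\le I(W_2;y_1,Y|U)+cn+o(n).$$
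Since $\mathsf H(y_1,\eta|Y',U,W_2)=\mathsf H(\zeta)+\mathsf H(z_1)$, we have
$$I(W_2;y_1,Y|U)\le I(W_2;Y'|U)+\mathsf H(y_1|U)+\mathsf H(\eta|y_1,Y',U)-\mathsf H(\zeta)-\mathsf H(z_1).$$

Let $\mathcal G=(y_1,y^e,Y',U)$. The noise in $y^e$ is independent of all other variables, so conditioning on $y^e$ lowers the entropy of $\eta$ by at most $I(X_r;y^e)$. Also, $\mathsf H(y_1)-\mathsf H(z_1)\le n\ln P+cn$. With (13), we obtain
$$n(R_1+R_2)\le n\ln P+\mathsf H(\eta|\mathcal G)-\mathsf H(\zeta)+cn+o(n). \tag{14}$$

**Step 3: The estimator.** Let $X_r^o=(1-Q)X_r$ and $Z_B(t)=\sum_{k\in\mathbb Z}z_1[k]\operatorname{sinc}(t-k)$. The process $Z_B$ is stationary with spectral density $\mathbf 1_B$. Interpolate the extended sequence $y_1$, subtract $\sum_{j\ne2}h_{j1}X_j+h_{r1}X_r$, and multiply by $\beta=\alpha/h_{21}$. The result is
$$V=\alpha X_2+\beta\,(Z_B-h_{r1}X_r^o).$$

The variables $\mathcal G,\eta_1,\dots,\eta_{l-1}$ determine $Y$ up to time $(l-1)\Delta$. They therefore determine $X_r$ and $V$ up to time $(l-1)\Delta+\tau$. By the support assumptions, they determine
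$$\tilde X=fY+qV$$
up to time $(l-1)\Delta$. The estimation error is
$$\alpha X_2-\tilde X=\alpha(1-f-q)X_2-fZ-\beta\,qZ_B+\beta\,q\,h_{r1}X_r^o. \tag{15}$$
On any interval of length $n$, the term $fZ$ has mean energy $n\|f\|^2$. By (2), each of the other three terms has mean energy at most $cnD^2$.

Put $e_l=\langle\alpha X_2-\tilde X(\cdot-\Delta),\psi_l\rangle$. We have $\mathbb E\|X_2-X_2(\cdot-\Delta)\|^2\le\pi^2\Delta^2nP$. The inequalities of Bessel and Minkowski then give
$$\sum_l\mathbb E|e_l|^2\le n(\|f\|+cD)^2+o(n). \tag{16}$$
Now $\eta_l-\langle\tilde X(\cdot-\Delta),\psi_l\rangle=\zeta_l+e_l$, and the subtracted term is a function of $\mathcal G,\eta_1,\dots,\eta_{l-1}$. The Gaussian entropy bound and $\ln x\le x-1$ yield
$$\mathsf H(\eta|\mathcal G)-\mathsf H(\zeta)\le\sum_l\mathbb E|e_l|^2+2\operatorname{Re}\sum_l\mathbb E[e_l\zeta_l^*]. \tag{17}$$

**Step 4: The cross term.** The variable $\zeta_l$ is independent of $X_2$, of $Z_B$, and of $Z$ before time $(l-1)\Delta$. Hence only the last term of (15) contributes to $\mathbb E[e_l\zeta_l^*]$. This contribution need not vanish, because $X_r^o$ depends on the future of $X_r$.

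Let $q^\dagger$ be the adjoint of the filter $(1-Q)q$ delayed by $\Delta$. Then
$$\Big|\sum_l\mathbb E[e_l\zeta_l^*]\Big|=\Big|\beta\,\mathbb E\Big\langle h_{r1}X_r^o,\sum_l\zeta_l\,q^\dagger\psi_l\Big\rangle\Big|\le c\sqrt{nL}\,\Big(\sum_l\|q^\dagger\psi_l\|^2\Big)^{1/2}.$$
By Young's inequality, $\|q^\dagger\psi_l\|^2\le\Delta\|(1-Q)q\|^2$. There are $n/\Delta$ terms, so the right-hand side is at most $cnD$. Combining this with (14), (16) and (17) proves (8). ∎

## APPENDIX C
### PROOF OF THEOREM 4.2

Shortening the delay cannot decrease the capacity, so we take $\tau=(1+\epsilon)\tau^*$. Put
$$a=\sqrt{\Lambda\tau},\quad \mu=\Big(\frac{16}{\epsilon}\Big)^2,\quad \gamma=\frac{\epsilon}{16\ln(4\mu+3)},\quad J=\lceil\gamma a\rceil,\quad \rho=\frac{J^2}{\tau}.$$
By (5), $\frac14\ln L\le a\le\frac12\ln L$. In particular, $\tau\ge1/\Lambda$ for large $P$, and $\rho=(\gamma^2+o(1))\Lambda$.

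**Step 1: A test function.** Let $\mathsf P_j$ be the Legendre polynomials, and put
$$p(t)=\frac1\tau\sum_{j=0}^{J-1}(2j+1)\,\mathsf P_j\Big(\frac{2t}{\tau}-1\Big).$$
Then $p(\tau)=\int_0^\tau p(t)^2dt=\rho$. Define
$$m(t)=p(t)\cdot\frac{\varphi_\Lambda(t)}{\varphi_\Lambda(\tau)}\quad\text{for }0\le t\le\tau,$$
and $m=0$ elsewhere. Since $\varphi_\Lambda$ is positive and increasing,
$$m(\tau)=\rho,\qquad\|m\|^2\le\rho,\qquad \sup|\hat m|\le\sqrt{\tau\rho}=J. \tag{18}$$
Let $r$ be the restriction of $\Theta_\Lambda m$ to $[0,\tau]$. We claim that
$$\sup|r|\le L^{-1/2-\epsilon/16+o(1)}. \tag{19}$$

**Step 2: Proof of (19).** We work in $C[0,\tau]$ with the supremum norm. Let $T$ be multiplication by $t$, and let $S$ be causal convolution with $\varsigma$. Identity (10) gives $T\Theta_{-\Lambda}=\Theta_{-\Lambda}(T+\Lambda S)$. Since $\varphi_\Lambda=-\Theta_{-\Lambda}\varphi_{-\Lambda}$, it follows that
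$$r=-\frac{p(T+\Lambda S)\,\varphi_{-\Lambda}}{\varphi_\Lambda(\tau)}. \tag{20}$$

Let $z\in\mathbb C$ be at distance at least $\ell>0$ from $[0,\tau]$. Since $|\varsigma(t)|\le t$, the $j$-th term of
$$(z-T-\Lambda S)^{-1}=\sum_{j\ge0}(z-T)^{-1}\big[\Lambda S(z-T)^{-1}\big]^j$$
has norm at most $\ell^{-1}(\Lambda/\ell)^j\tau^{2j}/(2j)!$. The spectrum of $T+\Lambda S$ thus lies in $[0,\tau]$. On the circle $|z-\tau/2|=(\mu+\frac12)\tau$, the resolvent has norm at most $e^{a/\sqrt\mu}/(\mu\tau)$.

Laplace's integral for the Legendre polynomials gives $|\mathsf P_j(x)|\le(2|x|+1)^j$ for complex $x$. Hence $|p(z)|\le\rho(4\mu+3)^J$ on this circle. By Cauchy's formula,
$$\|p(T+\Lambda S)\|\le2\rho\,(4\mu+3)^Je^{a/\sqrt\mu}.$$
Inserting Lemma 3.1 in (20), we get
$$\sup|r|\le2e^2J^2\Lambda\,(4\mu+3)^J\,e^{a/\sqrt\mu}\,e^{-\Phi(\tau)}.$$
Each of the factors $(4\mu+3)^J$ and $e^{a/\sqrt\mu}$ is at most $L^{\epsilon/32+o(1)}$. By (5), $e^{-\Phi(\tau)}\le L^{-1/2-\epsilon/8}$. This proves (19).

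**Step 3: The filters.** Let $A=\ln P+2\ln\Lambda$. For large $P$, we have $0\le\Lambda-A\le\ln L$. Shift the test functions to $[-\tau,0]$ by putting $\tilde m(t)=m(t+\tau)$ and $\tilde r(t)=r(t+\tau)$. Define
$$b=1-\Theta_A,\qquad q=\Theta_{A-\Lambda}\tilde r,\qquad f=b+\Theta_A\tilde m-q.$$
The filter $q$ is supported in $[-\tau,\infty)$. The filter $f$ is causal, because
$$\Theta_A\tilde m-q=\Theta_{A-\Lambda}(\Theta_\Lambda\tilde m-\tilde r) \tag{21}$$
vanishes for $t<0$.

The gain of $\Theta_{A-\Lambda}$ is at most $\sqrt L$ in the band and is one outside. By (19) and $\tau\le\Lambda$, we get $\|q\|=o(1)$, and all the terms of $D$ except the first are $o(1)$. Since $1-f-q=\Theta_A(1-\tilde m)$, the first term is at most $(1+J)/\Lambda$ by (18). Therefore $D=O(1)$.

**Step 4: The norm of $f$.** We have $\hat b^*\hat\Theta_A=-\hat b+(1-e^{-A})\mathbf 1_B$. Expanding the square and using (6), (18) and Parseval's identity, we obtain
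$$\|b+\Theta_A\tilde m\|^2\le A+\rho-2(b\tilde m)(0)+2\sqrt\rho. \tag{22}$$
For $-\tau<t<0$, (21) gives
$$\tilde m(t)-(b\tilde m)(t)=q(t)=\tilde r(t)+(\varphi_{\Lambda-A}\tilde r)(t).$$
Since $\varphi_{\Lambda-A}=\Theta_{A-\Lambda}(1-\Theta_{\Lambda-A})$, (6) gives $\|\varphi_{\Lambda-A}\|\le\sqrt{L\Lambda}$. By (19) and the Cauchy-Schwarz inequality, the right-hand side above is $o(1)$, uniformly in $t$.

The convolution $b\tilde m$ is continuous, so letting $t\uparrow0$ gives $(b\tilde m)(0)=\rho+o(1)$. Then (22) and $\Lambda\ge\ln P$ yield
$$\|f\|^2\le A-\rho+o(\ln P)\le(1-\gamma^2+o(1))\ln P.$$
By Lemma 4.1, $R_i+R_j\le(2-\gamma^2+o(1))\ln P$ for all $i\neq j$. Summing over the pairs proves the theorem with $\delta=\gamma^2/3$. ∎

## APPENDIX D
### PROOF OF THEOREM 4.3

Put $A=\ln P$. If $\sqrt{A\tau}<6\ln L$, the first bound follows from $C_\Sigma\le K\ln P+O(1)$. Assume the contrary, and put
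$$\nu=\lceil\ln L\rceil,\qquad \Omega=2\sqrt{A/\tau},\qquad \beta=\tau/(4\nu).$$
For large $P$, we have $\beta\Omega\ge e$ and $\Omega\le A/(3\ln L)$. We use the self-truncating kernel of [15],
$$\mathcal K(u)=\frac{\sin(\tau u/2)}{\pi u}\Big(\frac{\sin\beta u}{\beta u}\Big)^{\nu}.$$
Its Fourier transform is supported in $[-\tau,\tau]$. The bound $|\mathcal K(u)|\le\min\{\tau,|u|^{-1},|u|^{-1}|\beta u|^{-\nu}\}$ gives
$$\int|\mathcal K|=O(\ln\nu),\qquad\int_{|u|>\Omega}|\mathcal K|\le e^{-\nu}.$$

Let $v=\hat\Theta_A^*-1$. Then $|v|\le2$, and $\|v\|^2\le A$ by (6). Define a filter $m$ by
$$\hat m(\omega)=\int v(\omega-u)\mathcal K(u)\,du.$$
It is square integrable and supported in $[-\tau,\tau]$, and $\sup|\hat m|=O(\ln\nu)$.

**Step 1: Approximation away from the band.** We show that on the set $|\omega|\ge\pi+2\Omega$, the difference $\hat m-v$ has supremum $O(1/L)$ and $L^2$ norm $O(\sqrt A/L)$. The part $|u|>\Omega$ of the integral satisfies these bounds by Young's inequality.

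Outside $B$, the function $v$ extends analytically as $v(z)=e^{A\chi(\mathrm iz)}-1$. At distance $\ell\ge\Omega$ from $B$, we have $|\chi(\mathrm iz)|\le1/\ell$ and $|\operatorname{Re}\chi(\mathrm iz)|\le|\operatorname{Im}z|/\ell^2$. Since $A/\Omega^2=\tau/4$,
$$|v(z)|\le\min(2,A/\ell)\,e^{\tau|\operatorname{Im}z|/4}.$$
The function $F(u)=v(\omega-u)\,(\sin(\beta u)/(\beta u))^\nu$ is thus analytic on $|u|\le\Omega$. On the boundary of this disk,
$$|F(u)|\le e^{-\nu}\min\Big(2,\frac{A}{|\omega|-\pi-\Omega}\Big)e^{\tau|\operatorname{Im}u|/2}.$$

In $\int_{-\Omega}^{\Omega}F(u)\frac{\sin(\tau u/2)}{\pi u}du$, indent the path below the origin and split the sine into two exponentials. Move the path to the upper semicircle for $e^{\mathrm i\tau u/2}$, and to the lower one for $e^{-\mathrm i\tau u/2}$. The pole contributes $F(0)=v(\omega)$. The two arcs together contribute at most $e^{-\nu}\min(2,A/(|\omega|-\pi-\Omega))$. Since $e^{-\nu}\le1/L$, this satisfies both bounds.

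**Step 2: The filters.** Let $w=\ln L$ on the transition set $\pi<|\omega|<\pi+2\Omega$, and $w=0$ elsewhere. Define
$$f=1-O_w,\qquad q=O_w\big(1-\Theta_A(1+m)\big).$$
These filters are square integrable and have the supports required by Lemma 4.1. We estimate $D$ on three sets.

- In the band, $1-f-q=O_w\Theta_A(1+m)$ has gain $O(P^{-1/2}\ln\nu)$, and $\hat q=O(1)$.
- On the transition set, $\sqrt L\,|\hat q|=O(\ln\nu)$.
- Beyond the transition set, $|\hat q|=|v-\hat m|$, and Step 1 applies.

Hence $D=O\big((1+\sqrt\Omega)\ln\nu\big)=o(\sqrt A)$. By (6),
$$\|f\|^2\le\frac4\pi\ln L\sqrt{A/\tau}\le A.$$
Lemma 4.1, summed over the pairs of users, gives the first inequality of the theorem. The second follows from (5) and $\Lambda\le2\ln P$. ∎

## APPENDIX E
### PROOF OF THEOREM 5.2

Replace $x_j$ by $h_{jr}x_j$ and $y_i$ by $y_i/h_{ri}$. This changes the powers and noise variances by constant factors only, and the channel becomes
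$$y_i=x_r-a_i(x_1+x_2)+b_ix_i+z_i.$$

**Achievability in part 1.** We use asymmetric complex signaling [16]. Let $x_1$ be complex, let $x_2$ be real, and put $\mathcal Ay=a_1\operatorname{Re}y+\mathrm i\,a_2\operatorname{Im}y$. Without noise,
$$y_1=b_1\operatorname{Re}x_1+\mathrm i(b_1+d)\operatorname{Im}x_1,\qquad y_2=b_2x_2-d(\operatorname{Re}x_1+x_2).$$
By (9), the first relation is invertible, and $\operatorname{Im}(y_2d^*)$ is a nonzero multiple of $x_2$. Theorem 3.2 then gives the sum rate $\frac32\ln P-O(1)$.

**Converse in part 1.** Give the relay its observation on the whole real line. This is equivalent to the vector $y_r=x_1+x_2+z_r\in\mathbb C^n$ together with independent noise. Hence $x_r$ is independent of $(x_1,x_2)$ given $y_r$. With new independent unit Gaussian noises $z_i'$, define
$$u_i=x_r-a_iy_r+z_i'.$$

The difference $y_1-b_1x_1-u_1$ has bounded power, so $\mathsf H(u_1|y_1,x_1)\le cn$. Also, $\mathsf H(y_1|u_1,x_1)\ge\mathsf H(z_1)$. The chain rule and data processing give
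$$\mathsf H(y_1|x_1)\ge\mathsf H(u_1|x_1)-cn\ge\mathsf H(u_1)-I(x_1;y_r)-cn.$$
Next, $(x_1,y_r,x_r)$ determines $y_2$ up to noise of bounded power. Therefore
$$I(x_2;y_2|x_1)\le I(x_2;y_r|x_1)+I(x_2;y_2|x_1,y_r,x_r)\le I(x_2;y_r|x_1)+cn.$$
Apply Fano's inequality to both users and use $\mathsf H(y_1)\le n\ln P+cn$. For $i=1$, and by symmetry for $i=2$, we obtain
$$n(R_1+R_2)\le n\ln P+\mathsf H(y_r)-\mathsf H(u_i)+cn+o(n). \tag{23}$$

Finally, $u_1-u_2=d\,y_r+z_1'-z_2'$ with $d\ne0$, so
$$\mathsf H(y_r)=I(y_r;u_1,u_2)+\mathsf H(y_r|u_1,u_2)\le\mathsf H(u_1)+\mathsf H(u_2)+cn.$$
Adding the two inequalities (23) and using $\mathsf H(y_r)\le n\ln P+cn$ gives $R_1+R_2\le\frac32\ln P+c$.

**Part 2.** One user alone achieves $\ln P-O(1)$ with a silent relay. Theorem 4.3 gives the matching upper bound. ∎
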